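# Projection Methods with Any Relative Error below One for Lipschitz Pseudomonotone Variational Inequalities in Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study solvable variational inequalities with a Lipschitz pseudomonotone operator in a Hilbert space, when each projection step is returned with an adversarial relative error of size at most $\delta$. We prove that every $\delta<1$ can be tolerated. An $\varepsilon$-solution is found in a number of rounds of parallel evaluations that is polynomial in $1/\varepsilon$ for fixed $\delta$. Our bound on the total number of evaluations is exponential in a power of $1/\varepsilon$, but independent of the dimension. If $\delta$ is at most a small multiple of $(\log(1/\varepsilon))^{-1/2}$, a sequential method needs only $O(\varepsilon^{-2-\zeta})$ evaluations, for any prescribed $\zeta>0$. Pseudomonotonicity cannot be replaced here by the Minty inequality: for $L$-Lipschitz equations satisfying that inequality with modulus $\mu$, no algorithm has a dimension-free guarantee once $\delta$ exceeds a constant multiple of $\sqrt{\mu/L}$. Applications include games with unknown bounded player-specific scalings and, for sequentially weakly continuous operators on separable spaces, strong convergence to the minimum-norm solution.

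2020 *Mathematics Subject Classification.* Primary 47J20; Secondary 65K15, 90C60.

*Keywords.* Pseudomonotone variational inequality; equilibrium problem; relative error; Minty inequality; strong convergence.

## 1. Introduction

Throughout, $C$ is a nonempty closed convex set in a real Hilbert space $H$, and $P_C$ is the metric projection onto it. Given $A:C\to H$, we consider the equilibrium problem [1, 2] for the bifunction $f(x,y)=\langle Ax,y-x\rangle$. Its solution set is
$$S=\{x\in C:\langle Ax,y-x\rangle\ge0,\ \forall y\in C\}.$$
The operator $A$ is called pseudomonotone when
$$\langle Ax,y-x\rangle\ge0\ \Longrightarrow\ \langle Ay,y-x\rangle\ge0,\qquad\forall x,y\in C.$$

Korpelevich's extragradient method [3] was carried over to pseudomonotone bifunctions by Tran et al. [4]. In 2019, Wang et al. [5] joined it with a non-convex combination. For the above bifunction their first method reads
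$$\begin{cases}y_n=P_C(x_n-\lambda_nAx_n),\\ t_n=P_C(x_n-\lambda_nAy_n),\\ x_{n+1}=P_C[\alpha_n(1-\gamma_n)x_n+(1-\alpha_n)t_n].\end{cases}\tag{1.1}$$
They obtained strong convergence to the solution of minimum norm under Lipschitz-type and weak continuity assumptions. As is usual, their proof needs pseudomonotonicity only through the Minty inequality
$$\langle Ax,x-x^*\rangle\ge0,\qquad\forall x\in C,\ x^*\in S,\tag{1.2}$$
which Solodov and Svaiter [6] had taken as their hypothesis.

The model of a pseudomonotone operator in [5, Example 2.1] is a constant vector multiplied by the positive factor $\|x\|$. The other test problem in [5] is a Cournot–Nash game. In a game it is natural to allow a different unknown positive factor for each player. This preserves the equilibria, but it can destroy even (1.2); see Example 5.2.

Such factors are a special case of relative error (Theorem 4.3). For $z\in H$ and $\lambda\ge0$, put
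$$r(z,\lambda)=z-P_C\big(z-\lambda A(P_Cz)\big).$$
An *evaluation* at $(z,\lambda)$ returns some vector $d=d(z,\lambda)$ with
$$\|d-r(z,\lambda)\|\le\delta\|r(z,\lambda)\|.\tag{1.3}$$
The errors may be chosen by an adversary who knows the history. When $C=H$, this is Polyak's model [7] of relative error in $Az$. For $\delta=1$ the answer $d=0$ is always allowed, so we assume $0\le\delta<1$.

Constant relative tolerances also occur in hybrid proximal methods [8]. There, however, the algorithm receives an exact element of the operator or of its enlargement, and uses it in a correction step.

The closest work known to us is that of Vasin et al. [9]. They consider $L$-Lipschitz equations with
$$\langle Ax,x-x^*\rangle\ge\mu\|x-x^*\|^2,\qquad\forall x.\tag{1.4}$$
They prove linear convergence of the extragradient method for $\delta$ up to order $\sqrt{\mu/L}$, with an almost matching limitation for that particular method.

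In this paper, we show that the threshold $\sqrt{\mu/L}$ binds *every* algorithm on the class (1.4) in infinite dimensions, and that pseudomonotonicity raises it to $1$. Suppose that $A$ is pseudomonotone and $L$-Lipschitz, and that a solution lies within distance $R$ of the starting point in $C$. We call $x\in C$ an *$\varepsilon$-solution* if
$$\operatorname{res}(x):=L\|r(x,1/L)\|\le\varepsilon,$$
and we write $q=LR/\varepsilon$.

1. For every $\delta<1$, an $\varepsilon$-solution is found in $O_\delta\big(q^{64/\sqrt{1-\delta^2}}\big)$ rounds (Theorem 3.1). A round is a finite batch of evaluations that can be made in parallel. The batches may be exponentially large, but their size is bounded independently of $\dim H$.
2. For every $\zeta>0$, if $\delta\le c_\zeta/\sqrt{\log q}$, then $O_\zeta(q^{2+\zeta})$ evaluations suffice, up to a logarithmic line-search factor (Theorem 3.2). The usual extragradient bound with exact data is $O(q^2)$.
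3. If pseudomonotonicity is replaced by (1.4), $\dim H=\infty$ and $\delta\ge c_0\sqrt{\mu/L}$, then no bounded number of evaluations guarantees to reduce the distance to the solution by more than a tenth (Theorem 3.3).

The first method is an exhaustive search, and its purpose is to settle what is solvable. We do not prove that polynomially many evaluations in total suffice for a fixed $\delta>0$.

Both positive results use the fact that pseudomonotonicity supplies a Minty inequality on *each* bounded closed convex subset of $C$. Some of the tools are borrowed. The weights in Lemma 2.4 are the Grünwald–Letnikov weights of fractional calculus [10]. Lemma 2.5 adapts the regret estimates of [11, 12]. Nested scales appear, for other purposes, in [13, 14].

## 2. Preliminaries

After a translation, the starting point is $0$. We use the following conditions:

(A1) $A$ is pseudomonotone on $C$;

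(A2) $A$ is $L$-Lipschitz on $C$;

(A3) $0\in C$, $\|A0\|\le M$, and some $x^*\in S$ has $\|x^*\|\le R$.

The algorithms know $L,M,R,\delta$ and can apply $P_C$. They see $A$ only through (1.3). We denote the closed unit ball by $B$ and the normal cone by $N_C(x)$, and we set $\bar Ax=Ax+N_C(x)$.

**Lemma 2.1** ([15]) *Assume (A1) and (A2). Then $S$ is closed and convex. If a bounded closed convex set $E$ meets $C$, there is $c\in E\cap C$ such that $\langle Ac,x-c\rangle\ge0$ for all $x\in E\cap C$.*

We call such a $c$ a solution on $E\cap C$. By (A1) and the definition of $N_C$, it satisfies
$$\langle b,x-c\rangle\ge0,\qquad\forall x\in E\cap C,\ b\in\bar Ax.\tag{2.1}$$
The same inequality holds with $E=H$ and $c=x^*$.

**Lemma 2.2** *Assume (A2) and (A3).*

(i) *For $\lambda,\lambda'\in[0,1/L]$,*
$$\|r(z,\lambda)-r(z',\lambda')\|\le3\|z-z'\|+(M+L\|z\|)|\lambda-\lambda'|.$$

(ii) *For $z,v\in H$ and $t\ge0$,*
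$$\|P_C(z-tv)-P_C(z-v)\|\le|1-t|\,\|z-P_C(z-v)\|.$$
*In particular, $\|r(z,\lambda)\|\ge\frac12\|r(z,2\lambda)\|$.*

(iii) *If $x\in C$ and $b\in\bar Ax$, then $\operatorname{res}(x)\le\|b\|$.*

*Proof.* All three statements follow from the nonexpansiveness of $P_C$. For (ii), put $y=P_C(z-v)$ and use $y=P_C(y+t(z-v-y))$. For (iii), use $x=P_C(x+(b-Ax)/L)$. □

To *test* a point $z\in H$ means to evaluate $d=d(P_Cz,1/L)$. We accept $z$ if $L\|d\|\le(1-\delta)\varepsilon$, and reject it otherwise. Put
$$\varepsilon_0=\frac{1-\delta}{1+\delta}\,\varepsilon .$$

**Lemma 2.3** *If $z$ is accepted, then $P_Cz$ is an $\varepsilon$-solution. Under (A2) and (A3), if $z$ is rejected, $x\in C$ and $\|x-z\|\le\varepsilon_0/(6L)$, then $\|b\|>\varepsilon_0/2$ for every $b\in\bar Ax$.*

*Proof.* By (1.3), acceptance gives $\operatorname{res}(P_Cz)\le\varepsilon$ and rejection gives $\operatorname{res}(P_Cz)>\varepsilon_0$. The function $\operatorname{res}$ is $3L$-Lipschitz and $\|x-P_Cz\|\le\|x-z\|$. Now apply Lemma 2.2 (iii). □

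Fix $0<\alpha\le1/4$. For integers $t\ge0$ and $j\ge1$, define
$$\psi_t=\prod_{i=1}^t\Big(1-\frac\alpha i\Big),\qquad w_j=\psi_{j-1}-\psi_j=\frac{\alpha\psi_{j-1}}j,\qquad\omega_t=\frac1{\psi_t}.$$
Set $\omega_t=1$ for $t<0$. Since $(1-1/i)^\alpha\le1-\alpha/i\le(1+1/i)^{-\alpha}$, we have
$$\tfrac12(t+1)^{-\alpha}\le\psi_t\le(t+1)^{-\alpha},\tag{2.2}$$
where the factor $i=1$ is treated separately in the lower bound. Hence $\sum_jw_j=1$. Also, for $|s|<1$,
$$\sum_{t\ge0}\psi_ts^t=(1-s)^{\alpha-1},\qquad1-\sum_{j\ge1}w_js^j=(1-s)^\alpha.\tag{2.3}$$

**Lemma 2.4** *Let $(\phi_t)_{t\in\mathbb Z}\subset H$ have finite support. Put $X^2=\sum_{t\ge0}\|\phi_t\|^2$ and $Y^2=\sum_{t<0}\|\phi_t\|^2$. Then*
$$\sum_{t\in\mathbb Z}\omega_t\Big\langle\phi_t-\sum_{s<t}w_{t-s}\phi_s,\ \phi_t\Big\rangle\ge\frac25X^2-\pi\alpha XY.$$

*Proof.* We divide the terms into three groups.

The terms with $t<0$ have a nonnegative sum, by the Cauchy–Schwarz inequality and $\sum w_j=1$.

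For $s<0\le t$ we have $\omega_tw_{t-s}\le\alpha/(t-s)$. Hilbert's inequality [16, Theorem 323] says that the matrix $(1/(i+j+1))_{i,j\ge0}$ has norm at most $\pi$ on $\ell^2$. So these terms contribute at least $-\pi\alpha XY$.

For $0\le s<t$ we use
$$\omega_t\langle\phi_s,\phi_t\rangle\le\frac{\|\phi_s\|^2}{2\psi_s}+\frac{\psi_s\|\phi_t\|^2}{2\psi_t^2}.$$
Together with the diagonal terms, this leaves each $\|\phi_t\|^2$, $t\ge0$, with the coefficient
$$\frac{\psi_t-\sum_{j=1}^tw_j\psi_{t-j}}{2\psi_t^2}=\frac12\prod_{i=1}^t\frac{1-2\alpha/i}{(1-\alpha/i)^2}=\frac12\prod_{i=1}^t\Big(1-\frac{\alpha^2}{(i-\alpha)^2}\Big).$$
The first equality comes from multiplying the two series in (2.3). As $\alpha/(i-\alpha)\le1/(3i)$, the coefficient is at least $\frac12(1-\pi^2/54)>\frac25$. □

In the next lemma and in Algorithm 3.2, $\operatorname{av}$ denotes the average over $t=1,\dots,m^2$, where $m$ is a positive integer.

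**Lemma 2.5** *Let $\frac1{10}\le\|u_t\|\le1$ and $\|v_t-u_t\|\le\sigma$ for $1\le t\le m^2$. Let $p_1\in B$ and $p_{t+1}=P_B(p_t+v_t/m)$. Put*
$$\bar u=\operatorname{av}u_t,\qquad\Sigma=\operatorname{av}\|u_t-\bar u\|^2,\qquad g=\|\bar u\|-\langle\bar u,p_1\rangle.$$
*Then*
$$\Delta:=\|\bar u\|-\operatorname{av}\langle u_t,p_t\rangle\le\frac{402}m(g+\Sigma)+3m^3\sigma^2.$$

*Proof.* Choose a unit vector $\hat u$ with $\bar u=\|\bar u\|\hat u$. Put $D_0=\|p_1-\hat u\|\le2$ and $D_1^2=\operatorname{av}\|v_t-\bar u\|^2\le2\Sigma+2\sigma^2$. We have $D_0^2\le2(1-\langle p_1,\hat u\rangle)$ and $\|\bar u\|^2+\Sigma\ge1/100$. Hence
$$D_0^2\le100D_0^2(\|\bar u\|^2+\Sigma)\le400(g+\Sigma).$$
The projection inequality and Young's inequality give
$$\langle v_t,\hat u-p_{t+1}\rangle\le\frac m2\big(\|p_t-\hat u\|^2-\|p_{t+1}-\hat u\|^2-\|p_{t+1}-p_t\|^2\big),$$
$$\langle v_t,p_{t+1}-p_t\rangle\le\langle\bar u,p_{t+1}-p_t\rangle+\frac{\|v_t-\bar u\|^2}{2m}+\frac m2\|p_{t+1}-p_t\|^2.$$
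Adding and averaging, we get
$$\operatorname{av}\langle v_t,\hat u-p_t\rangle\le\frac{D_0^2+D_1^2}{2m}+\frac g{m^2}.$$
Since $\hat u=P_B(\hat u+\bar u/m)$, nonexpansiveness yields $\|p_t-\hat u\|\le D_0+mD_1$. Therefore
$$\Delta=\operatorname{av}\langle u_t,\hat u-p_t\rangle\le\frac{D_0^2+D_1^2}{2m}+\frac g{m^2}+\sigma(D_0+mD_1)\le\frac{D_0^2+D_1^2+g}m+m^3\sigma^2.$$
Insert the bounds for $D_0$ and $D_1$. □

**Lemma 2.6** ([17]) *If $\dim H=\infty$, there is a $\Lambda$-Lipschitz retraction of $B$ onto the unit sphere, where $\Lambda\ge1$ is an absolute constant.*

## 3. Main results

We begin with the method for arbitrary $\delta<1$.

**Algorithm 3.1**

**Initialization** Given $0<\varepsilon\le LR$, put
$$\gamma=\sqrt{1-\delta^2},\quad\alpha=\frac\gamma{32},\quad\rho=\frac{\gamma\varepsilon_0}{16L},\quad\eta=\frac{\gamma\rho^2}{32R},\quad D=\frac{10R}\gamma,$$
$$\Theta=\frac{5R}{\gamma\rho}=\frac{80LR}{(1-\delta)^2\varepsilon},\qquad N=\lceil\Theta^{2/\alpha}\rceil.$$
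Let $G$ consist of the integer multiples of $\eta/(M+LD)$ in $[0,1/L]$. Let $\mathcal V_0$ be the family whose only member is the subspace $\{0\}$. Set $n=1$.

**Step 1** For each $V\in\mathcal V_{n-1}$, choose a maximal $\eta$-separated subset $Z(V)$ of $V\cap DB$. In a single round, test every $z\in Z(V)$ and evaluate $d(z,\lambda)$ for all $z\in Z(V)$, $\lambda\in G$.

**Step 2** If some $z$ is accepted, output $P_Cz$ and stop. Also stop if $n=N$.

**Step 3** Let $\mathcal V_n$ consist of the subspaces $V+\mathbb R\,d(z,\lambda)$ with $V\in\mathcal V_{n-1}$, $z\in Z(V)$, $\lambda\in G$. Increase $n$ by one and return to Step 1.

**Remark 3.1** Members of $\mathcal V_n$ have dimension at most $n$. By comparison of volumes, each of them causes at most
$$\Gamma=\Big(1+\frac{2D}\eta\Big)^N\Big(2+\frac{M+LD}{L\eta}\Big)$$
evaluations and has at most $\Gamma$ successors. So there are at most $2\Gamma^N$ evaluations in all. This number depends only on $\delta$, $LR/\varepsilon$ and $M/\varepsilon$.

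The analysis follows the exact solutions on an increasing sequence of ellipsoids. The algorithm never needs to compute these solutions.

**Lemma 3.1** *Assume (A1)–(A3), and suppose that all tests in the $N$ rounds are rejected. Then there are nested subspaces $V_n\in\mathcal V_n$, $0\le n\le N$, and vectors $a_1,\dots,a_N$ with the following properties. Let $P_n$ be the orthogonal projection onto $V_n$, and put*
$$Q_k=P_k-P_{k-1},\qquad W_n=I+\sum_{k=1}^{n-1}(\omega_{n-k}-1)Q_k.$$
*Then, for $1\le i\le n\le N$,*
$$\langle a_i,W_na_n\rangle\ge\langle a_n,W_na_n\rangle=\rho^2,\tag{3.1}$$
$$\|a_n\|\ge\frac{\rho^2}R,\qquad\|P_na_n\|\ge\frac\gamma2\|a_n\|.\tag{3.2}$$

*Proof.* Suppose that $V_0,\dots,V_{n-1}$ have been chosen. They determine $W_n$ and the ellipsoid
$$E_n=\{x\in H:\langle x,W_n^{-1}x\rangle\le\rho^2\}.$$
The operators $I=W_1\le\dots\le W_n$ commute, so $\rho B=E_1\subset\dots\subset E_n$. By (2.2), $\|W_n\|\le2N^\alpha\le4\Theta^2$, and hence $E_n\subset DB$. Since $W_n=I$ on $V_{n-1}^\perp$, every point of $E_n$ is within $\rho$ of $V_{n-1}\cap DB$.

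Let $x_n$ be a solution on $E_n\cap C$. As $0\in C\cap\operatorname{int}E_n$, we have $N_{E_n\cap C}=N_{E_n}+N_C$; see [18, Chapter 16]. Thus there is $b_n\in\bar Ax_n$ with $-b_n\in N_{E_n}(x_n)$.

Some rejected point of $Z(V_{n-1})$ is within $\rho+\eta\le2\rho\le\varepsilon_0/(6L)$ of $x_n$. Lemma 2.3 gives $\|b_n\|>\varepsilon_0/2$. Consequently $x_n$ lies on the boundary of $E_n$, and
$$a_n:=-W_n^{-1}x_n=\lambda_nb_n\quad\text{for some }\lambda_n>0.$$
It follows that
$$\langle a_n,W_na_n\rangle=-\langle a_n,x_n\rangle=\rho^2,\qquad\|a_n\|\le\rho,\qquad\lambda_n\le\frac{2\rho}{\varepsilon_0}=\frac\gamma{8L}.$$

For $i\le n$ we have $x_i\in E_n\cap C$, so (2.1) gives $\langle a_i,x_i-x_n\rangle\ge0$. This is (3.1). Similarly, $\langle a_n,x_n-x^*\rangle\ge0$ gives $\rho^2\le R\|a_n\|$.

It remains to choose $V_n$. The point $z_n=x_n+a_n=(I-W_n^{-1})x_n$ belongs to $V_{n-1}\cap DB$. Since $z_n-x_n\in\lambda_n\bar Ax_n$, we have $x_n=P_C(z_n-\lambda_nAx_n)$. Hence
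$$\|r(z_n,\lambda_n)-a_n\|\le\lambda_nL\|x_n-P_Cz_n\|\le\frac\gamma8\|a_n\|.$$
Take $z\in Z(V_{n-1})$ within $\eta$ of $z_n$, and $\lambda\in G$ within $\eta/(M+LD)$ of $\lambda_n$. Write $r=r(z,\lambda)$. By Lemma 2.2 (i),
$$\|r-a_n\|\le\frac\gamma8\|a_n\|+4\eta\le\frac\gamma4\|a_n\|.$$
Put $V_n=V_{n-1}+\mathbb R\,d(z,\lambda)$. By (1.3), $\operatorname{dist}(r,V_n)\le\delta\|r\|$, that is, $\|P_nr\|\ge\gamma\|r\|$. Therefore
$$\|P_na_n\|\ge\gamma\Big(1-\frac\gamma4\Big)\|a_n\|-\frac\gamma4\|a_n\|\ge\frac\gamma2\|a_n\|.\qquad\square$$

**Theorem 3.1** *Assume (A1)–(A3), $0\le\delta<1$ and $0<\varepsilon\le LR$. For all errors satisfying (1.3), Algorithm 3.1 outputs an $\varepsilon$-solution of norm at most $10R/\sqrt{1-\delta^2}$ within*
$$N=\left\lceil\Big(\frac{80LR}{(1-\delta)^2\varepsilon}\Big)^{64/\sqrt{1-\delta^2}}\right\rceil$$
*rounds. The total number of evaluations is bounded as in Remark 3.1.*

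*Proof.* By Lemma 2.3, it suffices to show that some point is accepted. Suppose not, and apply Lemma 3.1. By (3.1) and (2.2),
$$J:=\sum_{n=1}^N\Big\langle a_n-\sum_{j=1}^{n-1}w_ja_{n-j},\ W_na_n\Big\rangle\le\rho^2\sum_{n=1}^N\psi_{n-1}\le\frac{\rho^2N^{1-\alpha}}{1-\alpha}.\tag{3.3}$$

Put $Q_{N+1}=I-P_N$. The space $H$ is the orthogonal sum of the ranges of $Q_1,\dots,Q_{N+1}$, and $W_n$ acts on the range of $Q_k$ as multiplication by $\omega_{n-k}$. For each $k$, apply Lemma 2.4 to $\phi_t=Q_ka_{k+t}$, where $a_n=0$ for $n\notin\{1,\dots,N\}$. Summing over $k$ and using the Cauchy–Schwarz inequality, we obtain
$$J\ge\frac25X^2-\pi\alpha XY,\qquad X^2=\sum_{n=1}^N\|P_na_n\|^2,\quad Y^2=\sum_{n=1}^N\|(I-P_n)a_n\|^2.$$
By (3.2), $Y\le2X/\gamma$ and $X^2\ge N\gamma^2\rho^4/(4R^2)$. Hence
$$J\ge\Big(\frac25-\frac\pi{16}\Big)X^2\ge\frac{N\gamma^2\rho^4}{20R^2}.$$
Comparison with (3.3) gives
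$$N^\alpha\le\frac{20R^2}{(1-\alpha)\gamma^2\rho^2}<\Theta^2,$$
contrary to the choice of $N$. □

For smaller errors, the search can be replaced by nested projection loops.

**Algorithm 3.2**

**Initialization** Let $0<\delta\le1/20$ and $0<\varepsilon\le LR$. Choose an integer $K\ge2$. Put $m=2\cdot10^5K$, $\rho_0=\delta\varepsilon_0/(6L)$ and $\rho_j=K^j\rho_0$. Let $h$ be the least integer with $\rho_h>10R$. Run $\mathcal P_h(0,0)$, where the procedures $\mathcal P_j(z,p)$, for $z\in H$ and $p\in B$, are defined below.

**Step 1** (Procedure $\mathcal P_0(z,p)$.) Test $z$. If it is accepted, output $P_Cz$ and stop the whole algorithm. Otherwise:

(a) if $\|z-P_Cz\|>\rho_0/4$, return $(z-P_Cz)/\|z-P_Cz\|$;

(b) if not, evaluate $d=d(z,\lambda)$ for $\lambda=2^{-i}\delta/L$, $i=0,1,\dots$, until $\|d\|\le\rho_0/2$, and return $d/\|d\|$.

**Step 2** (Procedure $\mathcal P_j(z,p)$, $j\ge1$.) Put $p_1=p$. For $t=1,\dots,m^2$, compute
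$$\begin{cases}v_t=\mathcal P_{j-1}\big(z-(\rho_j-\rho_{j-1})p_t,\ p_t\big),\\ p_{t+1}=P_B(p_t+v_t/m).\end{cases}$$
Return $\operatorname{av}v_t$.

**Remark 3.2** Every point $z$ that occurs has $\|z\|\le\rho_h\le10KR$. In (b), Lemma 2.2 (i) gives $\|r(z,\lambda)\|\le\rho_0/4+\lambda(M+10KLR)$. So the loop ends once $\lambda(M+10KLR)\le\rho_0/8$, which takes $O(\log(Kq+M/\varepsilon))$ evaluations.

We call a pair $(x,u)$ with $\|u\|=1$ a *cut* in either of two cases:

- $x\in C$ and $u$ is a positive multiple of an element of $\bar Ax$;
- $x\notin C$ and $u$ is a positive multiple of $x-P_Cx$.

**Lemma 3.2** *Assume (A1)–(A3).*

(i) *Every cut satisfies $\langle u,x-x^*\rangle\ge0$. Every closed ball $E$ contains a point $c$ such that $\langle u,x-c\rangle\ge0$ for all cuts with $x\in E$.*

(ii) *If $z$ is rejected, then $v=\mathcal P_0(z,p)$ is well defined, and there is a cut $(x,u)$ with*
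$$\|x-z\|\le\rho_0,\qquad\langle u,z-x\rangle\ge\rho_0/5,\qquad\|u-v\|\le4\delta.$$

*Proof.* (i) A cut with $x\notin C$ satisfies $\langle u,x-c\rangle\ge0$ for every $c\in C$. Together with (2.1), this proves the first assertion, and also the second when $E$ meets $C$. If $E\cap C=\emptyset$, let $c$ minimize the convex function $\operatorname{dist}(\cdot,C)$ over $E$. Its gradient at $x$ is $u$, so $\langle u,x-c\rangle\ge0$ again.

(ii) In case (a), take $u=v$ and $x=z-\rho_0v/4$.

In case (b), let $\lambda$ be the last value tried, and put $r=r(z,\lambda)$ and $x=z-r$. Then $\|r\|\le\rho_0/(2(1-\delta))\le\rho_0$. Moreover,
$$b:=r/\lambda+Ax-A(P_Cz)\in\bar Ax,\qquad\|\lambda b-r\|\le\lambda L\|r\|\le\delta\|r\|.$$
Lemma 2.3 gives $\|b\|>\varepsilon_0/2$, so $\lambda\le4\rho_0/\varepsilon_0<\delta/L$. Thus $2\lambda$ was tried and did not end the loop. By Lemma 2.2 (ii), $\|r\|>\rho_0/(4(1+\delta))$, and in particular $d\ne0$.

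Both $u=b/\|b\|$ and $v$ are within $2\delta$ of $r/\|r\|$. Hence $\|u-v\|\le4\delta$ and $\langle u,r\rangle\ge(1-2\delta)\|r\|\ge\rho_0/5$. □

**Theorem 3.2** *For every $\zeta>0$ there are an integer $K\ge2$ and constants $c_\zeta,C_\zeta>0$ with the following property. Assume (A1)–(A3), let $q=LR/\varepsilon\ge2$, and let (1.3) hold with*
$$\delta=c_\zeta/\sqrt{\log q}.$$
*Then Algorithm 3.2 outputs an $\varepsilon$-solution after at most $C_\zeta q^{2+\zeta}\log(2+M/\varepsilon)$ evaluations.*

*Proof.* Choose $K$ so large that $m^2\le K^{2+\zeta/2}$. Take $c_\zeta\le1/25$, so that $\delta\le1/20$. Then $K^h\le67Kq/\delta$, and hence $h\delta^2=O(c_\zeta^2\log(1/c_\zeta))$ uniformly in $q\ge2$. We can therefore fix $c_\zeta$ so that
$$h\tau\le\frac1{20},\qquad\text{where }\tau=3Km^3(4\delta)^2.$$
There are at most $m^{2h}\le(67Kq/\delta)^{2+\zeta/2}$ calls of $\mathcal P_0$. With Remark 3.2, this gives the stated count. It remains to show that some point is accepted.

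Suppose not. To each call of $\mathcal P_0$ attach the cut from Lemma 3.2 (ii). A call $\mathcal P_j(z,p)$ then contains $m^{2j}$ cuts $(x,u)$, and by induction each has $\|x-z\|\le\rho_j$. For this call, let $\bar u$ be the mean of the vectors $u$, let $\ell$ be the mean of the numbers $\langle u,z-x\rangle/\rho_j$, and put
$$g=\|\bar u\|-\langle\bar u,p\rangle\in[0,2].$$
The returned vector is within $4\delta$ of $\bar u$. Lemma 3.2 (i), applied to $z+\rho_jB$, gives
$$\ell\le\langle\bar u,z-c\rangle/\rho_j\le\|\bar u\|.\tag{3.4}$$

Put $\beta=1/260$. We claim that every call of level $j\le h$ satisfies
$$\ell\ge\frac15-\beta g-11\beta(1-\|\bar u\|^2)-j\tau.\tag{3.5}$$
Observe that (3.4) and (3.5) imply $\|\bar u\|\ge\ell\ge1/10$.

For $j=0$, the claim follows from Lemma 3.2 (ii). Let $j\ge1$, and denote by $u_t,\ell_t,g_t$ the quantities belonging to the $t$-th subcall. By induction $\|u_t\|\ge1/10$, so Lemma 2.5 applies with $\sigma=4\delta$. In its notation,
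$$K\ell=\operatorname{av}\ell_t+(K-1)\operatorname{av}\langle u_t,p_t\rangle=\operatorname{av}\ell_t+(K-1)(\|\bar u\|-\Delta).$$
By (3.4), it follows that $\ell\ge\operatorname{av}\ell_t-(K-1)\Delta$. Since $\operatorname{av}\|u_t\|^2=\|\bar u\|^2+\Sigma\ge1/100$, we also have
$$\operatorname{av}g_t=\operatorname{av}\|u_t\|-\|\bar u\|+\Delta\le10\Sigma+\Delta.$$
Using (3.5) for the subcalls, we obtain
$$\ell\ge\frac15+\beta\Sigma-11\beta(1-\|\bar u\|^2)-(j-1)\tau-(K-1+\beta)\Delta.$$
Lemma 2.5 and the choice of $m$ give $(K-1+\beta)\Delta\le\beta(g+\Sigma)+\tau$. This proves (3.5).

In particular, the call $\mathcal P_h(0,0)$ has $\ell\ge1/10$. But the first assertion of Lemma 3.2 (i) gives
$$\ell\le-\langle\bar u,x^*\rangle/\rho_h\le R/\rho_h<1/10,$$
a contradiction. □

Finally, we show that the Minty inequality cannot take the place of (A1), even in its strong form.

**Theorem 3.3** *There is an absolute constant $c_0$ with the following property. Let $C=H$ be infinite-dimensional, let $\mu,L>0$ and let $c_0\sqrt{\mu/L}\le\delta<1$. For every $N$ and every deterministic or randomized algorithm making at most $N$ evaluations, there are*

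- *an $L$-Lipschitz operator $A$ with a zero $x^*$ of norm $1$ that satisfies (1.4), and*
- *errors satisfying (1.3),*

*for which the output $\hat x$ has $\|\hat x-x^*\|\ge0.9$ with probability at least $0.9$.*

*Proof.* Put $c_0=5\sqrt{3\Lambda}$. After rescaling, we may assume $L=3\Lambda$. Then $5\sqrt\mu\le\delta<1$.

Write $H=H_1\oplus H_2$ with both summands infinite-dimensional, and write $x=x_1+x_2$ accordingly. Let $\varrho$ be the projection onto the unit ball of $H_1$, followed by the retraction of Lemma 2.6. Define
$$\Phi(x_1,s)=s\varrho(x_1/s)\quad(s>0),\qquad\Phi(x_1,0)=0.$$
Then $\|\Phi(x_1,s)\|=s$, and $\Phi(x_1,s)=sx_1/\|x_1\|$ when $\|x_1\|\ge s>0$. Treating $\|x_1\|\ge s$ and $\|x_1\|<s$ separately, we find
$$\langle\Phi(x_1,s),x_1\rangle\ge-s^2,\qquad\|\Phi(x_1,s)+2\mu x_1\|\ge s/2.\tag{3.6}$$
The map $\Phi$ is $\Lambda$-Lipschitz in $x_1$ and $2\Lambda$-Lipschitz in $s$. Indeed, for $0<s<s'$, the quantity $s\|\varrho(x_1/s)-\varrho(x_1/s')\|$ vanishes if $\|x_1\|\ge s'$, and is at most $\Lambda(s'-s)$ otherwise.

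Take an orthonormal sequence $\{e_i\}$ in $H_2$ and set
$$A_ix=\Phi\big(x_1,\sqrt\mu\,\|x_2-e_i\|\big)+2\mu(x-e_i),$$
$$Fx=\Phi\Big(x_1,\sqrt{\mu(1+\|x_2\|^2)}\Big)+2\mu x.$$
The Lipschitz constant of $A_i$ is at most $\Lambda+2\Lambda\sqrt\mu+2\mu\le L$, and $A_ie_i=0$. By (3.6), $A_i$ satisfies (1.4) with $x^*=e_i$.

For fixed $x$ we have $\|x_2-e_i\|^2\to1+\|x_2\|^2$ as $i\to\infty$. Hence $\|Fx-A_ix\|\to2\mu$, whereas $\liminf_i\|A_ix\|\ge\sqrt\mu/2$ by (3.6). Consequently
$$\|Fx-A_ix\|\le\delta\|A_ix\|\quad\text{for all sufficiently large }i.$$

For the operator $A_i$, answer the query $(z,\lambda)$ by $\lambda Fz$ whenever (1.3) permits it, and by $\lambda A_iz$ otherwise. Fix the random choices of the algorithm and run it with the answers $\lambda Fz$, for at most $N$ queries. For all large $i$, this coincides with its run on $A_i$. Its output $\hat x$ satisfies $\|\hat x-e_i\|^2\to1+\|\hat x\|^2$. By dominated convergence, the probability that the output for $A_i$ is at distance at least $0.9$ from $e_i$ tends to $1$. □

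## 4. Applications

We first recover strong convergence to the minimum-norm solution, the conclusion sought in [5], for every $\delta<1$. As in [19], we assume sequential weak continuity of $A$.

**Theorem 4.1** *Let $H$ be separable, let $0\le\delta<1$, and assume (A1)–(A3). Suppose that $A$ is sequentially weak-to-weak continuous. Fix $u\in H$ and a dense sequence $\{u_i\}$ in $C$.*

*At stage $k$, run Algorithm 3.1 for all $1\le i,j\le k$, with starting point $u_i$, with $M+L\|u_i\|$ and $2^{-j}$ in place of $M$ and $R$, and with tolerance $\min\{1/k,2^{-j}L\}$. Let $x_k$ be an output nearest to $u$, or $0$ if there is no output.*

*Then $x_k\to P_Su$ strongly, for all errors satisfying (1.3).*

*Proof.* Each run is finite, and each output at stage $k$ is a $1/k$-solution. Given $j$, choose $i$ with $\|u_i-P_Su\|\le2^{-j}$. By Theorem 3.1, every stage $k\ge\max\{i,j\}$ has an output within $10\cdot2^{-j}/\gamma$ of $u_i$. Hence
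$$\operatorname{res}(x_k)\to0,\qquad\limsup_k\|x_k-u\|\le\|P_Su-u\|.\tag{4.1}$$
The sequences $\{x_k\}$ and $\{Ax_k\}$ are bounded. So the projection inequality for $P_C(x_k-Ax_k/L)$ gives
$$\liminf_k\langle Ax_k,y-x_k\rangle\ge0,\qquad\forall y\in C.\tag{4.2}$$

Let $x_k\rightharpoonup x$ along a subsequence, and suppose that $\langle Ax,y-x\rangle<0$ for some $y\in C$. For a small $t\in(0,1)$, the point $y_t=x+t(y-x)$ satisfies $\langle Ay_t,x-y_t\rangle>0$. For large $k$ in the subsequence, $\langle Ay_t,x_k-y_t\rangle>0$, and (A1) gives $\langle Ax_k,x_k-y_t\rangle\ge0$. Thus
$$\langle Ax_k,y-x_k\rangle\le\langle Ax_k,y-y_t\rangle\to(1-t)\langle Ax,y-x\rangle<0,$$
contrary to (4.2).

So all weak cluster points lie in $S$. By (4.1), they all equal $P_Su$, and $\|x_k-u\|\to\|P_Su-u\|$. The convergence is therefore strong. □

The next result concerns the class of Theorem 3.3, with pseudomonotonicity added.

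**Theorem 4.2** *Let $A:H\to H$ be pseudomonotone and $L$-Lipschitz. Let (1.4) hold with a known $\mu>0$ at a zero $x^*$ with $\|x^*\|\le R$, and put $\kappa=L/\mu$. For every $\delta<1$ one can compute points $x_k$ with $\|x_k-x^*\|\le2^{-k}R$. Each step takes at most*
$$\Big\lceil\big(160\kappa/(1-\delta)^2\big)^{64/\sqrt{1-\delta^2}}\Big\rceil$$
*rounds, and a number of evaluations bounded in terms of $\kappa$ and $\delta$ alone. If $\delta\le c_\zeta/\sqrt{\log(2\kappa)}$, then $O_\zeta(\kappa^{2+\zeta}\log(2\kappa))$ evaluations per step suffice.*

*Proof.* Put $x_0=0$ and $R_k=2^{-k}R$. Apply Theorem 3.1 or Theorem 3.2 from $x_k$, with radius $R_k$, $M=LR_k$ and $\varepsilon=\mu R_k/2$. By (1.4), the output satisfies
$$\mu\|x_{k+1}-x^*\|\le\|Ax_{k+1}\|\le\mu R_{k+1}.\qquad\square$$

We now return to games. Let $H=\bigoplus_iH_i$ and $C=\prod_iC_i$ have finitely many factors. The block $A_i$ of $A$ represents the gradient of the cost of player $i$ in that player's own variable.

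**Theorem 4.3** *Let $A$ satisfy (A1)–(A3). Suppose that only $Fx=(g_i(x)A_ix)_i$ can be observed, where the $g_i:C\to[g_-,g_+]$ are arbitrary unknown functions and $0<g_-\le g_+<\infty$ are known. Then one value of $F$ provides an evaluation satisfying (1.3) with*
$$\delta=\frac{g_+-g_-}{g_++g_-}<1.$$
*Hence Theorem 3.1 applies, with bounds that do not involve the number of players.*

*Proof.* Put $\bar g=(g_-+g_+)/2$ and $d=z-P_C\big(z-(\lambda/\bar g)F(P_Cz)\big)$. Since $|g_i/\bar g-1|\le\delta$, Lemma 2.2 (ii) gives $\|d_i-r_i(z,\lambda)\|\le\delta\|r_i(z,\lambda)\|$ in each block. Square and add. □

## 5. Examples

The following examples are computed in closed form.

**Example 5.1** Identify $C=H=\mathbb R^2$ with $\mathbb C$, and let $Ax=\mathrm ix$. This operator is monotone and $1$-Lipschitz. Suppose that $\xi x$ is observed in place of $Ax$, where $\xi=(-1+\mathrm i)/2$. The relative error is $1/\sqrt2$. The scheme (1.1) then multiplies $x_n$ by
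$$\alpha_n(1-\gamma_n)+(1-\alpha_n)(1-\lambda_n\xi+\lambda_n^2\xi^2),$$
whose real part is at least $(1-\alpha_n)(1+\lambda_n/2)$. The parameters in [5] satisfy $\alpha_n,\gamma_n\in(0,1)$, $\alpha_n\to0$ and $\inf\lambda_n>0$. So $|x_n|\to\infty$ for every $x_1\ne0$ and every admissible choice of parameters. Theorems 3.1 and 4.1 apply to the same data.

**Example 5.2** The zero-sum game with cost $x_1x_2$ on $\mathbb R^2$ has $Ax=(x_2,-x_1)$. For $0<\delta<1$, take
$$g_1(x)=1-\delta\operatorname{sgn}(x_1x_2),\qquad g_2(x)=1+\delta\operatorname{sgn}(x_1x_2).$$
The observed operator $F$ has the unique zero $0$, and $\langle Fx,x\rangle=-2\delta|x_1x_2|$. Thus $F$ violates (1.2), however small $\delta$ is. The game is nevertheless covered by Theorem 4.3.

## 6. Conclusion

Solvable Lipschitz pseudomonotone variational inequalities admit dimension-free guarantees under every relative error $\delta<1$. Under the strong Minty inequality alone, such guarantees are impossible beyond the order $\sqrt{\mu/L}$. Pseudomonotonicity therefore carries algorithmic information that the usual extragradient analysis discards.

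For fixed $\delta<1$ we have bounded the number of rounds by a polynomial. A polynomial bound on the total number of evaluations has been proved only when $\delta$ is at most a small multiple of $(\log(LR/\varepsilon))^{-1/2}$. We leave open whether that restriction is necessary, and whether the results extend to general bifunctions.
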